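# Random normalizing factors for the diffusion coefficient: a shorter proof of optimality

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – A scalar diffusion is observed at times $i/n$, $i=0,\dots,n$. Its diffusion coefficient is Lipschitz continuous and is suspected to lie in a parametric family. Hoffmann (2001) showed that the optimal random rate at confidence level $\alpha_n$ is $(\sqrt{\log\alpha_n^{-1}}/n)^{2/5}$, and gave a procedure attaining it. We give a shorter, self-contained proof for the same procedure, with an explicit threshold. The lower bound is reduced to a second moment computation for independent Gaussian samples, and the upper bound to Bernstein's inequality for independent variables. We exclude one degenerate case, in which we show that the statement fails.

*AMS classification:* 62G05; 62M05

## 1. Introduction

This paper concerns the accuracy that can be certified for an estimator of the diffusion coefficient, when a parametric model is plausible but not certain. Three earlier contributions set the scene.

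1. Florens-Zmirou [7] introduced a Nadaraya–Watson estimator of the diffusion coefficient. Over a Lipschitz class it has the minimax rate $n^{-1/3}$ [10].
2. Lepski [14] proposed to normalize the risk by a statistic, so that the announced accuracy may improve when the data support a smaller model. The theory was developed in Gaussian white noise; see also [11].
3. Hoffmann [10, Theorem 1] found the optimal random normalization for discretely observed diffusions. We know of no other proof of this theorem.

We prove the theorem in (3) by two reductions to independent variables. For the lower bound, we compare the diffusion with its Euler scheme. Under the relevant alternatives, this scheme can be generated *exactly* from independent Gaussian samples, one for each spatial cell. For the upper bound, we condition on a sparse subsample of the path. It almost determines the time spent in each cell, and leaves the noise in different cells almost independent. No result of [10] is used.

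### 1.1. Statistical setting

The data are $(X_{i/n})_{0\le i\le n}$, where
$$dX_t=b(t,X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0 .$$
The drift $b$ has linear growth and is locally Lipschitz in $x$, uniformly in $t\in[0,1]$. The unknown $f=\sigma^2$ belongs to the set $\Sigma=\Sigma_c(L)$ of $L$-Lipschitz functions from $\mathbf R$ to $[c^{-1},c]$, where $c>1$. We write $P_f$ for the law of $X$, $(\mathcal F_t)$ for its filtration, and $\Delta_iX=\sqrt n\,(X_{i/n}-X_{(i-1)/n})$.

Fix a compact interval $I$ with dyadic endpoints, as in [10]. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(I)$. For $\nu>0$, put
$$\mathcal L_n^x=\frac1{2n^{2/3}}\sum_{i=1}^n1_{\{|X_{(i-1)/n}-x|\le n^{-1/3}\}},\qquad D=\Big\{\inf_{x\in I}\mathcal L_n^x\ge\nu\Big\}.$$
Since $\int\mathcal L_n^x\,dx=1$, conditioning on $D$ for large $n$ requires $\nu|I|<1$, which we assume. The risk of an estimator $T_n$ under a normalization $\rho_n$ is
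$$\mathbf R_n(T_n,\rho_n)=\sup_{f\in\Sigma}E_f\{\rho_n^{-2}\|T_n-f\|^2\mid D\}.$$

### 1.2. Statement of the problem and objectives

Let $(f_\theta)_{\theta\in\Theta}$ be a parametric family, and let $\Sigma_0$ consist of the $f\in\Sigma$ that agree on $I$ with some $f_\theta$. A *random normalizing factor* (r.n.f.) is a statistic with values in $(0,n^{-1/3}]$. The following definitions come from [14, 10].

**DEFINITION 1.** – At level $\alpha_n$, an r.n.f. $\rho_n$ has characteristic
$$\chi_n(\rho_n)=\inf\Big\{t>0:\ \inf_{f\in\Sigma_0}P_f(\rho_n\le t\mid D)\ge1-\alpha_n\Big\}.$$

**DEFINITION 2.** – An r.n.f. $\rho_n^*$ is optimal, and an estimator $T_n^{**}$ is $\alpha$-adaptive, when

(i) $\limsup_n\mathbf R_n(T_n^{**},\rho_n^*)<\infty$;

(ii) $\inf_{T_n}\mathbf R_n(T_n,\rho_n)\to\infty$ for every r.n.f. with $\chi_n(\rho_n)/\chi_n(\rho_n^*)\to0$.

Our objective is to verify both properties for the procedure of [10].

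### 1.3. Organization of the paper

Section 2 states two preliminary results. Section 3 describes the procedure, states the theorem and discusses related work. The proofs are in Section 4, except for a property of Brownian local time, which is proved in Appendix A.

## 2. Preliminary results

### 2.1. Comparison with the Euler scheme

Set $S(x)=\int_{x_0}^x du/\sigma(u)$ and $Y=S(X)$. Let $Q_f$ be the law under which $Y$ is a standard Brownian motion. Let $H_f$ be the law of the Markov chain $(X_{i/n})$ started at $x_0$, with transition from $x$ given by $\mathcal N(x,f(x)/n)$.

**PROPOSITION 1.** – *There are constants $C$ and $q>1$, independent of $n$ and $f\in\Sigma$, with the following property. If $E'$ and $E''$ are expectations under any two of $P_f,Q_f,H_f$, then*
$$E'U\le C\,(E''U^q)^{1/q}$$
*for every function $U\ge0$ of the data. For the pair $P_f,Q_f$, the variable $U$ may depend on the whole path.*

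### 2.2. Nonparametric estimation

For a small power of two $h$, divide $I$ into $m=|I|/h$ half-open cells $I_0,\dots,I_{m-1}$ of length $h$. Put
$$1_{ik}=1_{\{X_{(i-1)/n}\in I_k\}},\qquad N_k=\sum_i1_{ik},\qquad \hat f_h=\frac1{N_k}\sum_i1_{ik}(\Delta_iX)^2\quad\text{on }I_k,$$
with $0/0=0$. Let $T_n^*$ be the estimator $\hat f_h$ with $h\in[n^{-1/3},2n^{-1/3})$.

**PROPOSITION 2.** – *We have $\limsup_n\mathbf R_n(T_n^*,n^{-1/3})<\infty$.*

## 3. Main result

*Assumption B.*

1. $\Theta$ is a compact subset of $\mathbf R^s$.
2. $\sup_I|f_\theta-f_{\theta'}|\le M|\theta-\theta'|^\mu$ for some $M,\mu>0$.
3. Every $f_\theta$ belongs to $\Sigma$.
4. Some $f_{\theta_0}$ belongs to $\Sigma_c(\tilde L)$ with $\tilde L<L$, and its restriction to $I$ is neither the constant $c$ nor the constant $c^{-1}$.

This is Assumption B of [10], apart from the last clause, for which see Remark 1.

### 3.1. Construction of $\rho_n^*$ and main result

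Put $\tau=\log\alpha_n^{-1}$ and $\varphi=(\sqrt\tau/n)^{2/5}$, so that $n^2\varphi^5=\tau$. Take $h\in[\varphi,2\varphi)$. For a function $g$, let $\bar g$ be the step function obtained by averaging $g$ over each cell. Define
$$V_k=\frac23\sum_i1_{ik}(\Delta_iX)^4,\qquad \hat d_n(\theta)=\|\hat f_h-\bar f_\theta\|^2-h\sum_k\frac{V_k}{N_k^2},$$
and let $\theta_n^*$ be a measurable minimizer of $\hat d_n$. Given a threshold $\lambda$, set
$$(\rho_n^*,T_n^{**})=\begin{cases}(\varphi,\ \bar f_{\theta_n^*})&\text{if }\hat d_n(\theta_n^*)\le\lambda^2\varphi^2,\\ (n^{-1/3},\ T_n^*)&\text{otherwise.}\end{cases}$$
This is the procedure of [10, Section 3.1], written with cell averages in place of Haar coefficients.

**THEOREM 1.** – *Suppose that Assumption B holds, that $n^{-a}\le\alpha_n\le1/2$ for some $a>0$, and that*
$$\lambda>\lambda_0:=(64\,c^4|I|\,\nu^{-2})^{1/4}.$$
*Then $\chi_n(\rho_n^*)=\varphi$ for large $n$, the r.n.f. $\rho_n^*$ is optimal, and $T_n^{**}$ is $\alpha$-adaptive.*

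*Remark 1.* – The lower bound in [10] is written for $f_{\theta_0}\equiv1$, where the last clause of B4 is automatic. The clause cannot be dropped. Section 4.7 shows that $\rho_n^*$ is not optimal when the family consists of the constant $c$ alone.

*Remark 2.* – In [10], $\alpha_n<2^{-4}$, and $\lambda$ is defined through a constant $K(c,q)$ that is only bounded from below. Every choice allowed there gives $\lambda^4>10^6c^5\nu^{-2}$. Theorem 1 therefore covers all these choices if $|I|\le10^4$, and all sufficiently large ones for any $I$. Since $\nu|I|<1$, one may always take $\lambda^4=64c^4\nu^{-3}$, which depends only on $c$ and $\nu$.

### 3.2. Discussion

#### 3.2.1. Links to the original proof

The lower bound of [10] rests on its Lemma 8. The proof of that lemma is omitted, with a reference to the high-order likelihood expansions of its Section 4.3. Here Proposition 1 and the exact formula (4.12) replace these expansions, and a general Lipschitz $f_{\theta_0}$ needs no extra work.

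The upper bound of [10] slices the risk according to the size of the error, and uses a Fuk–Nagaev inequality and a separate appendix on the cross term. Here the risk bound is the expectation of the single inequality (4.8).

Our argument also covers two points left implicit in [10]. One is the conditioning on $D$. The other is that the weights $N_k^{-2}$ depend on the whole path and multiply terms of both signs, so a bound on their size is not enough.

#### 3.2.2. Links to other work

Random signs and second moments are Ingster's method [12]. Their use for random rates follows [14, 11, 10]; see also [2] for confidence balls. Generating a Markov chain from independent sequences attached to its states is an old device [3], and a reduction of Markov chain testing to independent sampling appears in [18].

Asymptotic equivalence with the Euler scheme is proved in [15, 9] for a known diffusion coefficient. We need only the weaker Proposition 1, but uniformly in $f$. The Lamperti transform behind it is also used in [10]. Recent sharp tests [5] concern a deterministic, time-dependent volatility.

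The exponent $3/4$ in Lemma 1 is known [16, 1], and the use of the John–Nirenberg inequality for such errors follows [13]. Lemma 3 uses the dyadic telescoping familiar from Young integration. The notation $\prec$ is adapted from [6].

## 4. Proofs

All bounds are uniform in $f\in\Sigma$ and hold for large $n$. Unless stated otherwise, the underlying law is $P_f$. Section 4.1 uses Proposition 1, whose proof in Section 4.2 relies on none of its results.

### 4.1. Notation and preliminaries

For deterministic $u>0$, write $U\prec u$, or $U=O_\prec(u)$, if for all $p\ge1$ and $\delta>0$ we have $\|U\|_{L^p}\le n^\delta u$ for large $n$, uniformly in all indices. These bounds can be added and multiplied. They are preserved by conditional expectations and by maxima over polynomially many indices. By Proposition 1, they mean the same under $P_f$ and $Q_f$.

An event is *negligible* if its probability is $O(n^{-p})$ for every $p$; this is then $o(\alpha_n)$. If $U\prec u$, the event $\{|U|>n^\delta u\}$ is negligible for each $\delta>0$.

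Given a subdivision of $[0,1]$ by multiples of $1/n$, with mesh at most $\Delta\le1$, let $\underline t$ be its last point not exceeding $t$. By the Burkholder–Davis–Gundy (BDG) inequality,
$$\varpi:=\sup_t|X_t-X_{\underline t}|\prec\Delta^{1/2}.$$

#### 4.1.1. Preliminary decompositions

(a) Itô's formula, which applies because $S'$ is Lipschitz, gives
$$dY_t=dW_t+\tilde b_t\,dt,\qquad \tilde b_t=\frac{b(t,X_t)}{\sigma(X_t)}-\frac{\sigma'(X_t)}2,\qquad |\tilde b_t|\le C(1+|Y_t|).$$
Write $\xi_i=\Delta_iY$. Let $E_{i-1}$ denote expectation given $\mathcal F_{(i-1)/n}$, and $\int_i$ integration over $[(i-1)/n,i/n]$.

The variable $(\Delta_iX)^2-n\int_if(X_t)\,dt$ has conditional mean
$$2n\,E_{i-1}\int_i(X_t-X_{(i-1)/n})\,b(t,X_t)\,dt .$$
Subtracting this mean defines a martingale difference $\varepsilon_i$. We have $|b(t,y)-b(t,x)|\le C|y-x|$ for $x\in I$, $y\in\mathbf R$, and $E_{i-1}(X_t-X_{(i-1)/n})\prec1/n$. Therefore
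$$1_{ik}\Big\{(\Delta_iX)^2-n\int_if(X_t)\,dt-\varepsilon_i\Big\}\prec n^{-1}.\tag{4.1}$$
Up to errors $O_\prec(n^{-1/2})$, we also have
$$\xi_i\simeq\Delta_iW,\qquad\Delta_iX\simeq\sigma(X_{(i-1)/n})\,\xi_i,\qquad\varepsilon_i\simeq f(X_{(i-1)/n})(\xi_i^2-1).\tag{4.2}$$
The Gaussian moments then give $E\varepsilon_i^2\le C$ and
$$\beta_i:=E_{i-1}\{\varepsilon_i^2-\tfrac23(\Delta_iX)^4\}\prec n^{-1/2}.$$
We set $M_k=\sum_i1_{ik}\varepsilon_i$.

(b) Let $\mathsf L_t^y$ be the local time of $Y$. The occupation measure of $X$ on $[0,1]$ has density $\Lambda(x)=\mathsf L_1^{S(x)}/\sigma(x)$. The supremum of Brownian local time has all moments, as do its Hölder norms of order less than $1/2$ on compact intervals [17, Chapters VI and XI]. Hence $\sup\Lambda$ has moments bounded uniformly in $f$, and
$$\sup\{|\Lambda(x)-\Lambda(x')|:\ x\in I,\ |x-x'|\le d\}\prec d^{1/2}\qquad(1/n\le d\le C).\tag{4.3}$$
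We write $\Lambda_*=\min_I\Lambda$.

#### 4.1.2. Technical lemmas

**LEMMA 1.** – *With the supremum taken over all intervals $J$,*
$$\sup_J\Big|\int_0^11_J(X_{\underline t})\,dt-\int_J\Lambda\Big|\prec\Delta^{3/4}.$$

*Proof.* – Work under $Q_f$. Let $t_0<\dots<t_N$ be the subdivision, fix a level $z$, and put
$$A_j=\int_0^{t_j}(1_{\{Y_t\ge z\}}-1_{\{Y_{\underline t}\ge z\}})\,dt,\qquad d_j=A_j-A_{j-1}.$$
In this proof $E_j$ denotes expectation given $\mathcal F_{t_j}$. The function $t\mapsto Q_f(Y_t\ge z\mid\mathcal F_{t_j})$ is monotone on $[t_j,1]$. Comparing its integral with its Riemann sum gives $|E_j(A_N-A_j)|\le\Delta$.

The two indicators differ only if $|Y_{\underline t}-z|\le|Y_t-Y_{\underline t}|$. Thus
$$E_j\sum_{l>j}|d_l|\le\int_{t_j}^1\min\Big(1,\sqrt{\Delta/(\underline t-t_j)}\Big)dt\le3\sqrt\Delta .$$
Since $|d_l|\le\Delta$, it follows that
$$E_j(A_N-A_j)^2=E_j\sum_{l>j}\{d_l^2+2d_lE_l(A_N-A_l)\}\le9\Delta^{3/2}.$$
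The martingale $A_j^*=E_jA_N$ stays within $\Delta$ of $A_j$. Hence $E_j(A_N^*-A_{j-1}^*)^2\le\kappa^2$ for all $j\ge1$, with $\kappa=5\Delta^{3/4}$. The John–Nirenberg inequality [8] states that any martingale with this property satisfies $\|A_N^*-A_0^*\|_{L^p}\le C_p\kappa$. So $A_N\prec\Delta^{3/4}$.

Take the maximum over $z\in n^{-1}\mathbf Z\cap[-n,n]$. Both occupation times are monotone in $z$, so passing to all levels costs at most $n^{-1}\sup_y\mathsf L_1^y+1_{\{\sup|Y|\ge n\}}\prec1/n$. Intervals follow by differences and limits. $\square$

**LEMMA 2.** – *We have $\inf_fP_f(\Lambda_*>\nu)>0$, and $\sup_fP_f(|\Lambda_*-\nu|\le\epsilon)\to0$ as $\epsilon\to0$.*

The proof is in Appendix A. Put $\ell_k=N_k/(nh)$ and $G=\{\min_k\ell_k\ge\nu/2\}$. For either of our two bandwidths, Lemma 1 and (4.3) give
$$\sup_{x\in I_k}|\ell_k-\Lambda(x)|\prec h^{1/2},\qquad\sup_{x\in I}|\mathcal L_n^x-\Lambda(x)|\prec n^{-1/6}.\tag{4.4}$$
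With Lemma 2, we obtain a constant $p_0>0$ such that
$$P_f(D)=P_f(\Lambda_*>\nu)+o(1)\ge p_0,\qquad D\setminus G\text{ is negligible.}\tag{4.5}$$

Call $x=(x_{jk})$, $0\le k<m$, an *array of size $\kappa$* if:

- for each $k$, $(x_{jk})_j$ is a martingale difference sequence in a common filtration;
- $\max_j\#\{k:x_{jk}\ne0\}\prec1$;
- $\sum_jx_{jk}^2\prec\kappa^2$.

For two arrays in the same filtration, put $U_k(x,x')=\sum_{j\ne j'}x_{jk}x'_{j'k}$.

**LEMMA 3.** – *Let $x,x'$ have sizes $\kappa,\kappa'$. Let $w_k$ be arbitrary random variables with $w_k\prec1$ and $w_k-w_l\prec(|k-l|/m)^{1/2}$ for $k\ne l$. For every deterministic vector $u$, with Euclidean norm $|u|$,*
$$\sum_ku_kw_k\sum_jx_{jk}\prec\kappa|u|,\qquad\sum_ku_kw_kU_k(x,x')\prec\kappa\kappa'|u|.$$

*Proof.* – If $w\equiv1$, the first bound follows from BDG, since $\sum_j(\sum_ku_kx_{jk})^2\prec\kappa^2|u|^2$ by Cauchy–Schwarz.

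In general, put $k_l=2^l\lfloor2^{-l}k\rfloor$ and write
$$w_k=w_0+\sum_{1\le2^l\le m}(w_{k_l}-w_{k_{l+1}}).$$
The $l$th difference is $\prec(2^l/m)^{1/2}$, and it is constant on each of at most $2m2^{-l}$ groups $\mathcal K$ of consecutive indices. Applying the unweighted bound in each group, its contribution is
$$\prec(2^l/m)^{1/2}\,\kappa\sum_{\mathcal K}|u1_{\mathcal K}|\le\sqrt2\,\kappa|u|.$$
There are $O(\log n)$ values of $l$, so the first bound follows.

By BDG, all partial sums of $(x'_{jk})_j$ are $\prec\kappa'$. Hence $x_{jk}\sum_{j'<j}x'_{j'k}$ is an array of size $\kappa\kappa'$, and likewise with $x,x'$ exchanged. Applying the first bound to these two arrays gives the second. $\square$

### 4.2. Proof of Proposition 1

By Hölder's inequality and transitivity, it suffices to show that $E'(dP'/dP'')^\delta\le C$ for some $\delta>0$, for the pairs $\{P_f,Q_f\}$ and $\{Q_f,H_f\}$ in both orders.

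(a) By Girsanov's theorem for drifts of linear growth, $dQ_f/dP_f=R(0,1)$, where
$$\log R(s,t)=-\int_s^t\tilde b\,dW-\frac12\int_s^t\tilde b^2=-\int_s^t\tilde b\,dY+\frac12\int_s^t\tilde b^2 .$$
Under either law, Cauchy–Schwarz and the exponential supermartingale give, for real $p$,
$$E\,R(s,t)^p\le\Big\{E\exp\Big((2p^2+|p|)\int_s^t\tilde b^2\Big)\Big\}^{1/2}.$$
By Gronwall's lemma, $\sup|Y|$ has Gaussian tails under both laws. The right-hand side is thus bounded when $(2p^2+|p|)(t-s)$ is small. Taking $p=\pm\delta$ settles the first pair. For later use, the inequality $|R-1|\le(1+R)|\log R|$ also yields
$$R(s,t)-1\prec(t-s)^{1/2}\qquad\text{if }0<t-s\le n^{-1/2}.\tag{4.6}$$

(b) Put $z=\sqrt n|y-x|$. By the mean value theorem, the transition densities from $x$ to $y$ under $Q_f$ and $H_f$ are
$$p_Q=\sqrt{\frac n{2\pi f(y)}}\,e^{-z^2/(2f(x'))},\qquad p_H=\sqrt{\frac n{2\pi f(x)}}\,e^{-z^2/(2f(x))},$$
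with $x'$ between $x$ and $y$. Hence $g=\log(p_Q/p_H)$ satisfies $|g|\le C(1+z^2)\min(1,z/\sqrt n)$. For $0<\delta\le1$, Taylor's formula gives
$$e^{\delta g}+\delta e^{-g}-1-\delta\le g^2e^{\delta|g|}(1+e^{-g}).$$
Integrate against $p_Q$, using $\int p_Qe^{-g}dy=1$ and $p_Q+p_H\le C\sqrt n\,e^{-z^2/(2c)}$. For small $\delta$,
$$\int p_Qe^{\delta g}\,dy\le1+\int g^2e^{\delta|g|}(p_Q+p_H)\,dy\le1+C/n .$$
This is uniform in $x$, so the $n$ transitions contribute at most $e^C$. The argument is symmetric in $p_Q$ and $p_H$. $\square$

### 4.3. Proof of Proposition 2

Here $h\asymp n^{-1/3}$. By (4.1), on $G$,
$$\sup_{I_k}|T_n^*-f|\le Lh+\frac{2|M_k|}{\nu nh}+O_\prec(n^{-1/2}).$$
Since $\sum_kEM_k^2\le Cn$, we get $E(\|T_n^*-f\|^2;G)\le C\{h^2+(nh)^{-1}\}\le Cn^{-2/3}$. Moreover $0\le T_n^*\le\max_i(\Delta_iX)^2\prec1$, so (4.5) completes the proof. $\square$

As $M_k\prec(nh)^{1/2}$ by BDG, the same argument gives
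$$1_D\|T_n^*-f\|_{L^\infty(I)}\prec n^{-1/3}.\tag{4.7}$$

### 4.4. Proof of Theorem 1: upper bound

From now on $h\in[\varphi,2\varphi)$. Up to logarithmic factors, $h$ and $1/m$ are of order $n^{-2/5}$. Put
$$e=\hat f_h-\bar f,\qquad g_\theta=\bar f-\bar f_\theta,\qquad\Xi=\|e\|^2-h\sum_kV_k/N_k^2,$$
so that $\hat d_n(\theta)=\Xi+2\langle e,g_\theta\rangle+\|g_\theta\|^2$.

**LEMMA 4.** – *Uniformly in $f\in\Sigma$:*

(i) *$1_G\langle e,g\rangle\prec n^{-1/2}\|g\|$ for every deterministic $g$ that is constant on cells;*

(ii) *$E(|\Xi|;G)\le C\varphi^2$;*

(iii) *$P_f(\Xi>\lambda^2\varphi^2\mid D)\le\alpha_n$.*

We admit the lemma until Section 4.5.

(a) If $f=f_\theta$ on $I$, then $\hat d_n(\theta_n^*)\le\hat d_n(\theta)=\Xi$. By (iii), $\chi_n(\rho_n^*)\le\varphi$. Since $\rho_n^*\ge\varphi$ for large $n$, equality holds.

(b) By B1 and B2, the family $(g_\theta)$ has a deterministic $1/n$-net of polynomial size. Apply (i) on this net, and use $\|e\|\prec1$ for the approximation error. We obtain $\zeta\prec n^{-1/2}$ such that, on $G$,
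$$|\langle e,g_\theta\rangle|\le\zeta\|g_\theta\|+\zeta^2\quad\text{for all }\theta.$$
Thus $2|\langle e,g_\theta\rangle|\le\frac12\|g_\theta\|^2+4\zeta^2$. It follows that, on $G$ and for all $\theta$,
$$\|\bar f_\theta-f\|^2=\|g_\theta\|^2+\|f-\bar f\|^2\le2\hat d_n(\theta)+2|\Xi|+8\zeta^2+L^2|I|h^2.\tag{4.8}$$
Take $\theta=\theta_n^*$ and integrate over $G\cap\{\rho_n^*=\varphi\}$. By (ii), the result is at most $C\varphi^2$.

On the negligible event $D\setminus G$, we use $\|\bar f_\theta-f\|^2\le c^2|I|$. On $\{\rho_n^*=n^{-1/3}\}$, we use Proposition 2. Since $P_f(D)\ge p_0$, property (i) of Definition 2 follows. $\square$

### 4.5. Proof of Lemma 4

Put $\omega_k=1/\max(\ell_k,\nu/2)$. By (4.3) and (4.4), both $\omega_k$ and $\omega_k^2$ are admissible weights in Lemma 3.

*(a) The bias.* Let $\bar f_k$ be the value of $\bar f$ on $I_k$. On $G$, the value of $e$ on $I_k$ is $\omega_k(M_k+B_k)/(nh)$, where by (4.1)
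$$B_k=n\int_0^11_{I_k}(X_{\underline t})\{f(X_t)-\bar f_k\}\,dt+O_\prec(1).$$
Here the subdivision has mesh $1/n$. We claim that $B_k\prec1$.

Replacing $X_{\underline t}$ by $X_t$ produces, at each endpoint $z$ of $I_k$, an error
$$n\int_0^1(1_{\{X_{\underline t}\ge z\}}-1_{\{X_t\ge z\}})\{f(X_t)-\bar f_k\}\,dt .$$
The integrand vanishes unless $|X_t-z|\le\varpi$. So replacing $f(X_t)$ by $f(z)$ costs at most $2Ln\varpi^2\sup\Lambda\prec1$. By Lemma 1, what remains is $\prec nh\cdot n^{-3/4}\prec1$. Finally, $f-\bar f_k$ has integral zero on $I_k$, so the main term is
$$n\int_{I_k}(f-\bar f_k)(\Lambda-\Lambda(z))\prec nh^{5/2}\prec1 .$$

*(b) Blocks.* Now take $r=\lfloor n^{1/10}\rfloor$ and the subdivision $t_j=\min(jr/n,1)$, for which $\varpi\prec n^{-9/20}$. Block $j$ consists of the $r_j\le r$ indices $i$ with $t_{j-1}<i/n\le t_j$. A sum over these indices is written $\sum_{i\in j}$. Set
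$$x_{jk}=\sum_{i\in j}1_{ik}\varepsilon_i\prec r^{1/2}.$$
Each block meets at most $2+2\varpi/h\prec1$ cells. By Lemma 1, the number of blocks starting within $\varpi$ of a given cell is $\prec nh/r$. The number starting within $\varpi$ of a given point is $\prec(n/r)^{1/2}$.

Thus $x$ is an array of size $n^{3/10}$ in the filtration $(\mathcal F_{t_j})$, and $\sum_jx_{jk}=M_k$. If $g$ has values $g_k$, then on $G$
$$\langle e,g\rangle=\frac1n\sum_kg_k\omega_k(M_k+B_k)\prec\frac{n^{3/10}+m^{1/2}}n\,h^{-1/2}\|g\|\prec n^{-1/2}\|g\|$$
by Lemma 3. This proves (i).

The variables $x_{jk}^2-\sum_{i\in j}1_{ik}\{\frac23(\Delta_iX)^4+\beta_i\}$ form an array of size $(nhr)^{1/2}\prec n^{7/20}$. Also $\sum_i1_{ik}\beta_i\prec n^{1/10}$ and $M_kB_k\prec n^{3/10}$. Hence
$$(M_k+B_k)^2-V_k=U_k(x,x)+O_\prec(n^{7/20}).$$
Summing over cells gives, on $G$,
$$n^2h\,\Xi=\sum_k\omega_k^2U_k(x,x)+O_\prec(n^{3/4}).\tag{4.9}$$

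*(c) Conditioning on the subsample.* Let $\mathcal S$ be generated by the $X_{t_j}$. By the Markov property, the blocks are independent given $\mathcal S$. For a function of block $j$, conditioning on $\mathcal S$ is the same as conditioning on $(\mathcal F_{t_{j-1}},X_{t_j})$.

Let $\bar\xi_j$ be the average of the $\xi_i$ in block $j$, and put
$$\eta_j=\sum_{i\in j}(\xi_i-\bar\xi_j)^2-(r_j-1).$$
Under $Q_f$, this is a centred $\chi^2_{r_j-1}$ variable, independent of $(\mathcal F_{t_{j-1}},X_{t_j})$. Let $U$ be $\eta_j$ or $\eta_j^2-2(r_j-1)$. Bayes' formula gives $E_f\{R(t_{j-1},t_j)U\mid\mathcal S\}=0$, so
$$E_f(U\mid\mathcal S)=E_f\{(1-R(t_{j-1},t_j))U\mid\mathcal S\}.$$
Since $U\prec r$, (4.6) yields
$$|E_f(\eta_j\mid\mathcal S)|+|E_f(\eta_j^2\mid\mathcal S)-2(r_j-1)|\prec r(r/n)^{1/2}\prec n^{-7/20}.\tag{4.10}$$

Define a second array of size $n^{3/10}$ by
$$y_{jk}=1_{I_k}(X_{t_{j-1}})\,f(X_{t_{j-1}})\,\{\eta_j-E_f(\eta_j\mid\mathcal S)\}.$$
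We have $\sum_{i\in j}(\xi_i^2-1)=\eta_j+r_j\bar\xi_j^2-1=\eta_j+O_\prec(1)$. By (4.2) and (4.10), $x_{jk}-y_{jk}\prec1$ for blocks starting farther than $\varpi$ from the endpoints of $I_k$. For such blocks, both entries vanish if the starting point is outside $I_k$. The counts in (b) give
$$\sum_j(x_{jk}-y_{jk})^2\prec nh/r+r(n/r)^{1/2}\prec n^{11/20}.$$
By Lemma 3,
$$\sum_k\omega_k^2\{U_k(x,x)-U_k(y,y)\}=\sum_k\omega_k^2U_k(x-y,x+y)\prec n^{11/40}\,n^{3/10}\,m^{1/2}\prec n^{31/40}.$$

Next, introduce the $\mathcal S$-measurable variables
$$\tilde\ell_k=\frac1{nh}\sum_jr_j1_{I_k}(X_{t_{j-1}}),\qquad\tilde\omega_k=\frac1{\max(\tilde\ell_k,\nu/2)}.$$
Lemma 1 gives $\tilde\ell_k-\ell_k\prec(r/n)^{3/4}/h\prec n^{-11/40}$. Lemma 3 gives $U_k(y,y)\prec n^{3/5}$. Replacing $\omega_k$ by $\tilde\omega_k$ in the sum therefore costs $O_\prec(n^{29/40})$. From (4.9) we conclude that, on $G$,
$$\Xi=\sum_kZ_k+O_\prec(n^{-33/40}),\qquad Z_k=\frac{\tilde\omega_k^2\,U_k(y,y)}{n^2h}\prec\frac1n.\tag{4.11}$$
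The remainder is smaller than $\varphi^2$ by a power of $n$.

*(d) Completion of proof.* Given $\mathcal S$, the $Z_k$ are centred. They are also independent, since they involve disjoint sets of blocks. By (4.10), outside a negligible event of $\mathcal S$ we have $E(\eta_j^2\mid\mathcal S)\le2r_j$ for all $j$. There,
$$E\{U_k(y,y)^2\mid\mathcal S\}\le2\Big\{\sum_jE(y_{jk}^2\mid\mathcal S)\Big\}^2\le8c^4(nh\tilde\ell_k)^2,$$
and consequently
$$\sum_kE(Z_k^2\mid\mathcal S)\le\frac{32c^4|I|}{\nu^2n^2h}\le\frac{\lambda_0^4\varphi^4}{2\tau}.$$
With (4.11), this proves (ii).

We use Bernstein's inequality [4] in the following form. If independent variables have nonpositive means, are at most $\kappa$, and have second moments summing to at most $v$, their sum exceeds $t>0$ with probability at most $\exp\{-t^2/(2v+2\kappa t/3)\}$.

Fix $\lambda_1\in(\lambda_0,\lambda)$. Apply the inequality, given $\mathcal S$, to $\min(Z_k,n^{-9/10})$ with $t=\lambda_1^2\varphi^2$. The truncation acts only on a negligible event. The bound obtained is
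$$\exp\{-\tau\lambda_1^4/(\lambda_0^4+o(1))\}\le\alpha_n^{1+\delta}$$
for a fixed $\delta>0$.

The event $\tilde D=\{\min_k\tilde\ell_k\ge\nu-n^{-1/10}\}$ belongs to $\mathcal S$. By (4.4) and the bound on $\tilde\ell_k-\ell_k$, the event $D\setminus\tilde D$ is negligible. Lemma 2 gives $P_f(\tilde D)=P_f(\Lambda_*>\nu)+o(1)=P_f(D)+o(1)$. Hence
$$P_f(\{\Xi>\lambda^2\varphi^2\}\cap D)\le\alpha_n^{1+\delta}P_f(\tilde D)+o(\alpha_n)\le\{2^{-\delta}+o(1)\}\,\alpha_nP_f(D).$$
This proves (iii). $\square$

### 4.6. Proof of Theorem 1: lower bound

#### 4.6.1. Preliminaries

Write $f_0=f_{\theta_0}$. By B4, there is a nondegenerate compact interval $I'\subset I$ on which $c^{-1}<f_0<c$. We use the $m'\asymp1/h$ cells contained in $I'$. For a small constant $\epsilon>0$, put
$$u=\epsilon h,\qquad\psi_k(x)=\frac{\operatorname{dist}(x,I_k^c)}h,\qquad f_v=f_0\Big(1+u\sum_kv_k\psi_k\Big),\qquad v\in\{-1,1\}^{m'}.$$
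The Lipschitz constant of $f_v$ is at most $\tilde L(1+u)+c\epsilon$. So $f_v\in\Sigma$ for large $n$, provided $c\epsilon<L-\tilde L$. Write $H_v=H_{f_v}$, including the case $v=0$. Let $\bar H$ be the average of $H_v$ over $\{-1,1\}^{m'}$.

By (4.4) and the moment bound on $\sup\Lambda$, there is a constant $K$ such that
$$F=\{\max_kN_k\le N\},\qquad N=\lceil Knh\rceil,$$
satisfies $P_f(F^c)\le p_0/4$ for all $f\in\Sigma$.

We now generate $H_v$ from independent samples. Take independent variables $\zeta_{kj}\sim\mathcal N(0,1+uv_k)$ and $\zeta'_i\sim\mathcal N(0,1)$. If step $i$ starts from $x\in I_k$, and is the $j$th step to start from that cell, move by
$$\sqrt{f_0(x)/n}\,\Big\{\sqrt{\psi_k(x)}\;\zeta_{kj}+\sqrt{1-\psi_k(x)}\;\zeta_i'\Big\}.$$
Outside the chosen cells, move by $\sqrt{f_0(x)/n}\,\zeta'_i$. Each step uses fresh variables whose indices are determined by the past. Given the past, the step is therefore centred Gaussian with variance $f_v(x)/n$, and the chain has law $H_v$.

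Let $\Gamma_v$ be the joint law of the $\zeta_{kj}$ with $j\le N$ and of the $\zeta'_i$. These variables determine whether $F$ occurs, and on $F$ they determine the chain, *by a rule that does not depend on $v$*. Put $R_v=d\Gamma_v/d\Gamma_0$. A Gaussian integral gives
$$\int R_vR_{v'}\,d\Gamma_0=\prod_k(1-u^2v_kv'_k)^{-N/2}.\tag{4.12}$$
Let $\bar R$ be the average of the $R_v$. Using $(1\mp u^2)^{-1}\le e^{\pm u^2+u^4}$ for small $u$, we find
$$\int\bar R^2\,d\Gamma_0\le\{e^{Nu^4/2}\cosh(Nu^2/2)\}^{m'}\le e^{m'N^2u^4}\le\alpha_n^{-\gamma},\qquad\gamma=128|I|K^2\epsilon^4.\tag{4.13}$$
The last step uses $N\le2Knh$ and $n^2h^5\le32\tau$.

#### 4.6.2. Completion of proof

Let $\rho_n$ be an r.n.f. with $\chi_n(\rho_n)/\chi_n(\rho_n^*)\to0$. By Section 4.4, $s_n=\chi_n(\rho_n)+1/n$ is $o(h)$. The event $\mathcal B=\{\rho_n\le s_n\}$ satisfies $P_{f_0}(\mathcal B^c\mid D)\le\alpha_n$.

*(a) The event $\mathcal B$ keeps positive probability under the mixture.* Both $P_{f_0}(\mathcal B\cap D\cap F)$ and $P_{f_v}(D\cap F)$ are at least $p_0/4$. Proposition 1 provides $p_1,C_1>0$, independent of $\epsilon$, such that
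$$H_0(\mathcal B\cap D\cap F)\ge p_1,\qquad\bar H(D\cap F)\ge p_1,\qquad H_0(\mathcal B^c\cap D)\le C_1\alpha_n^{1/q}.$$
Choose $\alpha_*\in(0,1)$ with $C_1\alpha_*^{1/(2q)}\le p_1^2/4$. Then fix $\epsilon$ so small that $\gamma\le1/(2q)$ and $\alpha_*^{-\gamma}-1\le p_1^2/4$.

If $\alpha_n\le\alpha_*$, Cauchy–Schwarz and (4.13) give
$$\bar H(\mathcal B^c\cap D\cap F)\le(C_1\alpha_n^{1/q-\gamma})^{1/2}\le p_1/2.$$
If $\alpha_n>\alpha_*$, they give, for every event $A\subset F$,
$$|\bar H(A)-H_0(A)|\le(\alpha_n^{-\gamma}-1)^{1/2}\le p_1/2.$$
In both cases $\bar H(\mathcal B\cap D\cap F)\ge p_1/2$.

*(b) The signs cannot be recovered.* Given an estimator $T_n$, let $\hat v$ minimize $\|T_n-f_v\|$ over $\{-1,1\}^{m'}$. Let $A_v$ be the event that $\hat v$ and $v$ differ in at most $m'/4$ coordinates. Hoeffding's bound for the binomial law gives $2^{-m'}\sum_v1_{A_v}\le e^{-m'/8}$. By Cauchy–Schwarz and (4.12),
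$$2^{-m'}\sum_vH_v(A_v\cap F)\le\{(1-u^2)^{-Nm'/2}e^{-m'/8}\}^{1/2}\to0,$$
because $Nu^2\asymp nh^3\to0$ and $m'\to\infty$.

*(c) Conclusion.* By (a) and (b), some $v$ satisfies $H_v(\mathcal B\cap D\cap A_v^c)\ge p_1/4$. By Proposition 1, the same event has $P_{f_v}$-probability at least a constant $p_2>0$. Since $\int\psi_k^2=h/12$, on $A_v^c$ we have
$$\|T_n-f_v\|^2\ge\frac14\|f_{\hat v}-f_v\|^2\ge\frac{m'hu^2}{48c^2}\ge\frac{h^2}C .$$
Therefore $\mathbf R_n(T_n,\rho_n)\ge p_2h^2/(Cs_n^2)$. This tends to infinity uniformly in $T_n$, which proves property (ii) of Definition 2. Theorem 1 follows. $\square$

### 4.7. Proof of Remark 1

Let the family consist of the constant $c$. Put $\delta=1/100$ and
$$A=\Big\{\|T_n^*-c\|_{L^\infty(I)}\le n^{-1/3+\delta},\ \ \Big|\int_I(\hat f_h-c)\Big|\le n^{-1/2+\delta}\Big\}.$$
Take $(\rho_n,T_n)=(n^{-5/12+\delta},c)$ on $A$, and $(n^{-1/3},T_n^*)$ otherwise. We use (4.7) and Lemma 4(i) with $g=1$.

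If $f\in\Sigma_0$, then $D\setminus A$ is negligible. Hence $\chi_n(\rho_n)=n^{-5/12+\delta}=o(\varphi)$, whereas $\chi_n(\rho_n^*)\ge\varphi$.

For any $f\in\Sigma$ we have $c-f\ge0$. So on $A\cap D$, outside a negligible event,
$$\|c-f\|^2\le\sup_I(c-f)\int_I(c-f)\le4n^{-5/6+2\delta}=4\rho_n^2.$$
With Proposition 2, this shows that $\mathbf R_n(T_n,\rho_n)$ is bounded. Thus $\rho_n^*$ is not optimal. $\square$

## Appendix A. Proof of Lemma 2

By Proposition 1, we may take $Y$ to be a Brownian motion, defined for all $t\ge0$. For a fixed path of $Y$, the variable $\Lambda_*$ is continuous in $f$ for locally uniform convergence, and $\Sigma$ is compact in this topology. Hence $Q_f(\Lambda_*>\nu)$ is lower semicontinuous in $f$, and $Q_f(|\Lambda_*-\nu|\le\epsilon)$ is upper semicontinuous. By compactness and Dini's theorem, it suffices to prove for each $f$ that
$$Q_f(\Lambda_*>\nu)>0,\qquad Q_f(\Lambda_*=\nu)=0.$$
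Put $J=S(I)$ and $g=\nu\,\sigma\circ S^{-1}$. Then $\Lambda_*-\nu$ has the sign of $\min_J(\mathsf L_1-g)$, and $\int_Jg=\nu|I|<1$.

For $z\in\mathbf R$ and $l>0$, let $T=T(z,l)=\inf\{t:\mathsf L_t^z>l\}$. The Ray–Knight theorems and the additivity of squared Bessel processes [17, Chapter XI] describe $\mathsf L_T$ as follows. Read outwards from $z$, its two halves are independent squared Bessel processes started at $l$. The dimension is $2$ between $z$ and $0$, and $0$ elsewhere. Girsanov's theorem then gives:

$(*)$ On a compact interval containing $z$, and restricted to positive paths, the law of $\sqrt{\mathsf L_T}$ is equivalent to that of a two-sided Brownian motion equal to $\sqrt l$ at $z$.

(a) Choose a compact interval $J'\supset J\cup\{0\}$ and a continuous $\tilde g>0$ on $J'$, with $\tilde g>g$ on $J$ and $\int_{J'}\tilde g<1$. Take $T=T(0,\tilde g(0))$. By $(*)$, with positive probability $\mathsf L_T>g$ on $J$ and $\int_{J'}\mathsf L_T<1$.

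Given $\mathsf L_T$ on $J'$, its integrals over the two remaining half-lines are independent. Each is the total integral of a squared Bessel process of dimension $0$, and so has a positive stable law of index $1/2$. Both are thus arbitrarily small with positive probability. Hence, with positive probability, $T=\int_{\mathbf R}\mathsf L_T<1$ and $\mathsf L_1\ge\mathsf L_T>g$ on $J$.

(b) By time reversal, $(Y_1,\mathsf L_1^{Y_1})$ has the law of $(Y_1,\mathsf L_1^0)$, which has a density. So $\mathsf L_1^{Y_1}\ne g(Y_1)$ almost surely.

Suppose that $\min_J(\mathsf L_1-g)=0$ is attained at $y^*\ne Y_1$. During some interval $[t_0,1]$, the path avoids a closed interval $O$ with rational endpoints that contains $y^*$. There are rationals $z\notin O$ and $l$ with $\mathsf L_{t_0}^z<l<\mathsf L_1^z$. Then $T=T(z,l)\in(t_0,1)$, so $\mathsf L_T=\mathsf L_1$ on $O$, and
$$\min_{O\cap J}\big(\sqrt{\mathsf L_T}-\sqrt g\big)=0.$$
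On this event $\mathsf L_T$ is positive from $z$ through $O\cap J$, because the Bessel processes above stay at zero once they reach it.

For the Brownian motion in $(*)$, the corresponding minimum is a nondegenerate Gaussian variable plus an independent variable. The Gaussian term is its value at the point of $O\cap J$ nearest to $z$. This minimum has no atom, so the displayed event is null for each fixed $(O,z,l)$. A countable union completes the proof. $\square$
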